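# Generative Forests Can Beat the Histogram Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative forest gives each cell of its partition exactly the fraction of the training sample that falls there. It is therefore a histogram, and with $m$ observations of a smooth density in dimension $d$ one expects an $L_1$ error of order $m^{-1/(d+2)}$ at best. We ask whether this is still the limit when the trees may depend on the sample in any way. It is for $d=1$, and for all forests with fewer than $m^{d/(d+2)}/\log m$ splits. In every sufficiently large fixed dimension, however, the best error has exact order $m^{-1/d}$. It is reached by an ordinary axis-parallel tree whose thresholds cancel the sampling noise, with a bounded average number of observations per cell. A polynomial-time algorithm finds such a tree from the data. In these dimensions we determine the best error for every number of splits, up to a logarithmic factor.

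## 1 Introduction

Generative forests were introduced by Nock and Guillame-Bert [1] as generators for tabular data. A set of trees partitions the domain into intersections of leaves. An observation is generated by drawing a cell with its empirical probability, then a uniform point in that cell. The model has no weights to fit, so training chooses the trees and nothing else. The analysis in [1] concerns the training loss, and leaves aside generalisation and the right size for a forest.

The usual account of histograms suggests an answer. Error $\varepsilon$ needs cells of diameter $\varepsilon$ to control the bias, and $\varepsilon^{-2}$ observations per cell to control the noise. This makes $\varepsilon^{-d-2}$ observations. But the account treats cell counts as noisy, whereas whoever chooses the thresholds also has some control over the counts.

**In this paper**, we ask how much that control is worth. In high dimension it removes the whole factor $\varepsilon^{-2}$: order $\varepsilon^{-d}$ observations are necessary and sufficient. As the number $J$ of splits grows, the best error falls, stays level over a polynomially long range, and falls again (Table 1). The first descent comes from overlaying many small trees. The second comes from fitting the thresholds of one large tree.

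| Number of splits | Order of the best error | Attained by | Dimension |
|---|---|---|---|
| $J\le m^{1/(d+2)}$ | $1/J$ | stumps | all $d$ |
| $m^{1/(d+2)}\le J\le m^{d/(d+2)}/\log m$ | $m^{-1/(d+2)}$ | stumps | all $d$ |
| $m^{d/(d+2)}\le J\le m$ | $J^{-1/d}$, up to $(\log m)^{1/d}$ | one tree | $d\ge d_0$ |
| $J\ge m$ | $m^{-1/d}$ | one tree | $d\ge d_0$ |

*Table 1: best $L_1$ error of a generative forest, under (H1) and (H2) of Section 3.*

In dimension one there is no second descent. Yet a univariate density can be estimated at a strictly better rate than $m^{-1/3}$ once the table is padded with a fixed number of columns of pure noise. All proofs are in the Appendix.

## 2 Related work

Histograms on fixed partitions are classical [2], and Kogure [3] optimises over fixed partitions of an interval. Lugosi and Nobel [4] prove consistency for data-dependent partitions with $o(m)$ cells. Rates for adaptive histograms are given in [5, 6, 7, 8], and for optimal decision trees in [9]. These analyses pay an estimation term that grows with the number of cells. We know of no earlier result in which a histogram with empirical cell masses beats $m^{-1/(d+2)}$ on a smooth density that varies in all directions. The established ways to exploit more smoothness change the model, by averaging partitions [10] or fitting richer densities in the leaves [11].

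Our construction is related to fair allocations of volume to random points [12, 13, 14], where cells may have far more general shapes than the leaves of a tree. Closest in spirit is the theorem of Angel, Holroyd, Kozma, Wästlund and Winkler [15] that a square can be tiled by independently available dyadic rectangles when availability is likely enough. As there, a box succeeds if some cut leaves two successful children. Here, however, thresholds are continuous and overlapping boxes are strongly dependent. We borrow the idea of hierarchies of sparse defects from Gács [16] and Durand, Romashchenko and Shen [17], and that of steering at every scale from the angel strategies of [18, 19].

## 3 Basic definitions

Let $\mathcal X=(0,1]^d$. The measure $\mathrm R$ is the empirical measure of $m\ge2$ independent observations from a law $\mathrm F$ with density $f$. Volume is written $|\cdot|$.

**Definition 1.** A *forest* $\mathcal T$ is a finite set of binary trees with splits of the form $x_i\le a$. Its *cells* $\mathcal C$ are the nonempty intersections of one leaf from each tree. Its generator has density
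$$g_{\mathcal T}=\sum_{\mathcal C}\frac{\mathrm R(\mathcal C)}{|\mathcal C|}\,1_{\mathcal C}.$$

This is the generator of [1] for numerical variables with threshold splits.

**Loss function** Let $\mathrm{err}(\mathcal T)=\|g_{\mathcal T}-f\|_1$ and
$$\mathcal E(m,J)=\mathbb E\,\inf\{\mathrm{err}(\mathcal T):\mathcal T\text{ has at most }J\text{ splits in total}\}.$$
The infimum is inside the expectation, so lower bounds apply to every training algorithm, even one that knows $f$. We write $\mathcal E_1(m,J)\ge\mathcal E(m,J)$ for the same quantity restricted to single trees.

**Assumptions** We use two:

- **(H1)** $f$ is Lipschitz and bounded below by a positive constant.
- **(H2)** On some cube $Q\subseteq\mathcal X$, $f$ is $C^1$ and $|\partial_if|\ge c_0>0$ for all $i$.

Only the lower bounds need (H2). Unless stated otherwise, $c,C>0$ depend only on $d$ and the constants in these assumptions.

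## 4 Generative forests: limits on any training

**Theorem 1.** *Under (H1), a forest of stumps gives $\mathcal E(m,J)\le C(J^{-1}+m^{-1/(d+2)})$. Under (H1) and (H2), for all $d,J\ge1$,*
$$\mathcal E(m,J)\ \ge\ c\Big(J^{-1}+m^{-1/d}+\min\big\{m^{-1/(d+2)},\,(J\log m)^{-1/d}\big\}\Big).$$
*If $d=1$, then also $\mathcal E(m,\infty)\ge c\,m^{-1/3}$.*

The advantage of forests stressed in [1] is that few splits make many cells. Theorem 1 shows where that advantage stops. To pass the histogram rate, a forest needs nearly one split for each of the $\varepsilon^{-d}$ cells that error $\varepsilon$ requires.

## 5 Learning generative forests using fair cuts

**Theorem 2.** *There is an absolute constant $d_0$ such that, for $d\ge d_0$ and under (H1),*
$$\mathcal E_1(m,J)\le C\big(J^{-1/d}+m^{-1/d}\big).$$
*If $f$ depends on $x_1$ only, then $\mathcal E_1(m,m)\le Cm^{-1/(3-\eta)}$ for some $\eta=\eta(d)>0$.*

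Theorems 1 and 2 give Table 1 and the claim about noise columns.

**Fair cuts** The *surplus* of a box is its number of observations minus the expected number. A cut is *fair* if it divides the surplus in proportion to volume, so that it adds no noise to the histogram. We cut freely while boxes hold somewhat more than $\varepsilon^{-2}$ observations, and fairly from then on.

Fair cuts are approximately the zeros of a Brownian bridge. At every scale, a positive fraction of boxes has no such zero near the middle of any side. The tree must therefore look ahead and avoid these boxes. We use a few coordinates to steer the *shape* of the boxes, because boxes of very different shapes have nearly independent surpluses even when they overlap. The other coordinates supply fresh randomness whenever a wanted cut is unavailable.

**The algorithm** The tree just described depends on $f$. To find an equally good one from data, it suffices to project a smooth pilot estimate on the set of generative trees.

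> **Algorithm 1** (input: $\mathrm R$, a pilot estimate $\hat f$, a budget $J\le m$)
>
> Step 1: let $\bar f$ be the average of $\hat f$ on each cube of the grid of mesh $m^{-3}$.
>
> Step 2: for each grid box $B$, from small to large, and each $0\le j\le J$, let $V(B,j)$ be the minimum of $\int_B|\mathrm R(B)/|B|-\bar f|$ and of all $V(B^-,j')+V(B^+,j-1-j')$, over grid cuts of $B$ into $B^\pm$ and $0\le j'<j$.
>
> **return** the tree attaining $V(\mathcal X,J)$.

**Theorem 3.** *Under (H1), Algorithm 1 uses $m^{O(d)}$ arithmetic operations given $\bar f$, and its output satisfies*
$$\mathbb E\,\mathrm{err}\le3\,\mathcal E_1(m,J)+2\,\mathbb E\|\hat f-f\|_1+C/m.$$

If $f$ is Hölder of order $s\in(1,2]$, the standard piecewise affine projection estimator has risk $O(m^{-s/(2s+d)})$. With this pilot, $J=m$ and $d\ge d_0$, the algorithm has error $O(m^{-s/(2s+d)}+m^{-1/d})$. A histogram thus attains the minimax rate $m^{-s/(2s+d)}$ up to smoothness $s=d/(d-2)$, beyond the Lipschitz case. By Theorem 1, no generative forest attains it for larger $s$.

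## 6 Conclusion

The histogram rate is a limit for generative forests in dimension one and for forests of moderate size, but not in general. Our constant $d_0$ is very large and we have not computed it. Whether the second descent occurs for $2\le d<d_0$ remains open, as does the logarithmic gap in Table 1. Algorithm 1 is polynomial only for fixed $d$, and we do not claim that the greedy training of [1] reaches these rates.

## References

[1] R. Nock and M. Guillame-Bert. Generative forests. NeurIPS, 2024. arXiv:2308.03648.

[2] L. Devroye and L. Györfi. *Nonparametric Density Estimation: The $L_1$ View*. Wiley, 1985.

[3] A. Kogure. Asymptotically optimal cells for a histogram. *Ann. Statist.* 15, 1987.

[4] G. Lugosi and A. Nobel. Consistency of data-driven histogram methods for density estimation and classification. *Ann. Statist.* 24, 1996.

[5] J. Klemelä. Multivariate histograms with data-dependent partitions. *Statist. Sinica* 19, 2009.

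[6] L. Liu and W. H. Wong. Multivariate density estimation via adaptive partitioning (I): sieve MLE. arXiv:1401.2597.

[7] L. Devroye and J. Hamdan. Density estimation using cellular binary trees and an application to monotone densities. arXiv:2203.08006.

[8] O. H. Simensen, D. Christensen and N. L. Hjort. Random irregular histograms. arXiv:2505.22034.

[9] Z. Xu, S. Ghosh and Y. S. Tan. On the statistical optimality of optimal decision trees. arXiv:2603.05340.

[10] H. Hang. Histogram transform ensembles for density estimation. arXiv:1911.11581.

[11] D. Watson, K. Blesch, J. Kapar and M. Wright. Adversarial random forests for density estimation and generative modeling. arXiv:2205.09435.

[12] S. Chatterjee, R. Peled, Y. Peres and D. Romik. Gravitational allocation to Poisson points. arXiv:math/0611886.

[13] R. Markó and Á. Timár. A Poisson allocation of optimal tail. arXiv:1103.5259.

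[14] A. Holroyd and J. Martin. Poisson allocations with bounded connected cells. arXiv:1410.2642.

[15] O. Angel, A. Holroyd, G. Kozma, J. Wästlund and P. Winkler. The phase transition for dyadic tilings. arXiv:1107.2636.

[16] P. Gács. Reliable computation with cellular automata. *J. Comput. Syst. Sci.* 32, 1986.

[17] B. Durand, A. Romashchenko and A. Shen. Fixed-point tile sets and their applications. *J. Comput. Syst. Sci.* 78, 2012.

[18] M. Kutz. Conway's angel in three dimensions. *Theoret. Comput. Sci.* 349, 2005.

[19] B. Bollobás and I. Leader. The angel and the devil in three dimensions. *J. Combin. Theory A* 113, 2006.

[20] D. Berend and A. Kontorovich. A sharp estimate of the binomial mean absolute deviation with applications. *Statist. Probab. Lett.* 83, 2013.

[21] L. Wu. A new modified logarithmic Sobolev inequality for Poisson point processes and several applications. *Probab. Theory Related Fields* 118, 2000.

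[22] A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

# Appendix

## I Supplementary material on proofs

### I.1 Preliminaries

Let $\mathrm{bias}(\mathcal T)$ be the $L_1$ distance from $f$ to the functions that are constant on cells. These functions may be taken with values in $[0,\sup f]$. Let $\mathrm{noise}(\mathcal T)=\sum_{\mathcal C}|\mathrm R(\mathcal C)-\mathrm F(\mathcal C)|$. Averaging over cells is an $L_1$ contraction, so
$$\max\{\mathrm{bias},\mathrm{noise}\}\le\mathrm{err}\le2\,\mathrm{bias}+\mathrm{noise}.\tag{1}$$

**Lemma A.** *With probability at least $1-C/m$, every forest with at most $m$ splits can have its thresholds rounded to multiples of $m^{-3}$ so that bias and noise change by at most $C/m^2$.*

*Proof.* With that probability, no two observations are within $m^{-3}$ of each other in any coordinate. Each threshold can then be rounded up or down so that all observations reach the same leaves. The set of points whose leaves change has volume at most $m\cdot m^{-3}$. ∎

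**Poisson samples** Extend the sample to an infinite sequence and let $\Pi$ consist of its first $N$ points, for an independent $N\sim\mathrm{Poisson}(m)$. Then $\Pi$ is a Poisson process of intensity $\mu=m\mathrm F$. Put $Z=\Pi-\mu$. Replacing $\mathrm R$ by $\Pi/m$ changes the error and the noise of every forest by at most $|N-m|/m$, which has mean at most $m^{-1/2}$.

### I.2 Proof of Theorem 1

A regular grid with $k$ parts per axis uses $d(k-1)$ stumps. Its bias is at most $C/k$ and its expected noise at most $\sqrt{k^d/m}$. Taking $k=\max\{1,\lfloor\min(J/d,m^{1/(d+2)})\rfloor\}$ gives the upper bound.

On an axis-parallel segment of length $\lambda$ in $Q$, the integral of $|f-a|$ is at least $c_0\lambda^2/4$ for any constant $a$. Each axis-parallel line meets at most $J+1$ cells, so $\mathrm{err}\ge c/J$. Writing $w$ for the longest side of a box, we also get
$$\mathrm{bias}\ge\frac{c_0}4\sum_{\mathcal C}|\mathcal C\cap Q|\,w(\mathcal C\cap Q).\tag{2}$$
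If cells without observations cover half of $Q$, then $\mathrm{err}\ge c$. Otherwise at most $m$ cells cover half of $Q$. Since $w(B)\ge|B|^{1/d}$, (2) and Jensen's inequality then give $\mathrm{err}\ge cm^{-1/d}$.

For the third term, let $\varepsilon=c_1\min\{m^{-1/(d+2)},(J\log m)^{-1/d}\}$ with $c_1$ small. We may assume that $m$ is large and $\varepsilon\ge m^{-1/d}$, which implies $J\le m$.

Fix a deterministic forest with bias at most $2\varepsilon$, and let $Q'$ be the cube concentric with $Q$ of half its side. By (2) and Markov's inequality, cells with $w(\mathcal C\cap Q)\le C\varepsilon$ cover half of $Q'$. Those that meet $Q'$ lie in $Q$, so they have $\mathrm F(\mathcal C)\le C\varepsilon^d$. For $p\le1/2$, we have $\mathbb E|\mathrm{Bin}(m,p)-mp|\ge c\min\{mp,\sqrt{mp}\}$ [20]. Hence
$$\mathbb E\,\mathrm{noise}\ge2u,\qquad u=c_2(m\varepsilon^d)^{-1/2},$$
with $c_2$ independent of $c_1$. McDiarmid's inequality gives $\mathbb P(\mathrm{noise}\le u)\le\exp(-c_2^2\varepsilon^{-d}/2)$.

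There are at most $\exp(CJ\log m)\le\exp(Cc_1^d\varepsilon^{-d})$ rounded forests with at most $J$ splits. For small $c_1$ we have $u\ge2\varepsilon$, and with probability at least $3/4$ each of these forests has bias or noise above $2\varepsilon$. By Lemma A and (1), with probability at least $1/2$ all forests with at most $J$ splits have error at least $\varepsilon$.

Finally, let $d=1$ and work with $\Pi/m$. Put $\lambda=m^{-1/3}$ and take $c/\lambda$ disjoint blocks of length $3\lambda$ in $Q$. If an outer third of a block contains no cell endpoint, the error on the block is at least $c\lambda^2$. Otherwise it is at least $|Z((a,b])|/m$, for some $a$ in the first third and $b$ in the last.

The three thirds are independent. By Kolmogorov's maximal inequality, the surpluses of all subintervals of an outer third are at most $C\sqrt{m\lambda}$ in absolute value with probability at least $1/2$. By the central limit theorem, the middle surplus exceeds $(2C+1)\sqrt{m\lambda}$ with probability at least $c$. On these events, every forest has error at least $\min\{c\lambda^2,\sqrt{\lambda/m}\}\ge c\lambda^2$ on the block. Summing over blocks gives $c\lambda$, which dominates the correction $m^{-1/2}$. ∎

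### I.3 Proof of Theorem 2

Until the paragraph "The descent", the constants $c,C$ are **absolute** and $d$ exceeds a large absolute constant. Norms of vectors are maximum norms.

**Two tools** For a functional $\Phi$ of $\Pi$, let $D_x\Phi$ be its change when a point is added at $x$. Wu [21, Proposition 3.1] shows that if $D_x\Phi\le\beta$ and $\int(D_x\Phi)^2d\mu(x)\le\alpha^2$ always, then
$$\mathbb P(\Phi-\mathbb E\Phi>r)\le\exp\Big(-\frac r{2\beta}\log\big(1+\beta r/\alpha^2\big)\Big).\tag{3}$$
Next, take a class of functions $\kappa$ with envelope $E$ and bracketing numbers $N_{[\,]}(u)$ in $L_2(\mu/\sigma^2)$, where $\sigma>0$. Then
$$\mathbb E\sup_\kappa\Big|\frac1\sigma\int\kappa\,dZ\Big|\le C\int_0^{\|E\|_{L_2(\mu/\sigma^2)}}\sqrt{1+\log N_{[\,]}(u)}\,du.\tag{4}$$
This is the bracketing inequality [22, Theorem 2.14.2], applied given the number of points. The fluctuation of that number contributes at most the norm of $E$.

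**Parameters** Set
$$\theta=\tfrac23,\quad\delta=d^{-1/6},\quad h=\lceil\sqrt d\,\rceil,\quad\rho=d^{-4},\quad L=\lceil\log_{4/3}d\rceil,\quad M=2400(L+1),\quad\Lambda=M+100.$$
Coordinates $1,\dots,100$ are called *steering* coordinates, and the others *bulk* coordinates.

**Boxes and types** A box has *level* $n_i$ in coordinate $i$ if its $i$-th side has length in $(\theta^{n_i+1},\theta^{n_i}]$. Its *total level* is $\sum_in_i$, and its *position* is
$$p=(p_0,p_1,\dots,p_{100})=\Big(\frac1M\sum_{i>100}n_i,\ n_1,\dots,n_{100}\Big).$$
A *cut* splits one side at a relative location $t\in[1/3,2/3]$. It raises that level by 1, 2 or 3 in each child.

The *type* of a box records, for each $i$, its level $n_i$ and its two endpoints rounded down to multiples of $\rho\theta^{n_i}$. For each type, fix a representative box $B_0$, put $\sigma^2=\mu(B_0)$, and let $B^*$ be the smallest box containing all boxes of the type. The volumes of all these boxes agree within a factor $1+O(d\rho)$. The *distance* between two types is $\max_{j\le100}|n_j-n'_j|$. A property of a type is also attributed to its boxes.

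We only use types for which
$$\sigma\ge\sigma_0\quad\text{and}\quad\sup_{B^*}f\le(1+1/\sigma_0)\inf_{B^*}f,\tag{5}$$
where $\sigma_0=\sigma_0(d)$ is large. This is assumed in Lemmas B–F and checked at the end.

Cutting boxes of a given type produces at most $3d(5/\rho)^2$ *child types*. Let $\mathcal D_r(\tau)$ be the set of types reached from $\tau$ by a possibly empty chain of children, with each coordinate of the position raised by at most $r$. Such chains have length at most $\Lambda r$. So, for $r\ge1$,
$$\#\mathcal D_r(\tau)\le e^{Ar},\qquad A=O(\log^2d).\tag{6}$$

**Sound types** Let $y\in(0,1]^d$ denote relative coordinates in a box $B$. Put
$$\chi_{i,t}(y)=1\{y_i\le t\}-t,\qquad Z_B(\psi)=\frac1\sigma\int_B\psi(y(x))\,dZ(x),$$
where $\sigma$ belongs to the type of $B$. The cut $(i,t)$ is *fair* if $Z_B(\chi_{i,t})=0$. Both children then have the same value of $Z(\cdot)/|\cdot|$ as $B$. The map $t\mapsto Z_B(\chi_{i,t})$ is right-continuous and only jumps upwards. Hence it has an exact zero between any positive value and any later negative value.

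Let $W=[\frac12-\delta,\frac12+\delta]$, and let $s$ range over $\{\frac13,\frac12,\frac23\}$. For $i\ne j$, define
$$u_j(B)=\big(Z_B(\chi_{j,s})\big)_s\in\mathbb R^3,\qquad g_{ij}(B,t)=\big(Z_B(\chi_{i,t}\chi_{j,s})\big)_s\in\mathbb R^3,$$
$$\xi_{ij}(B,t)=\Big(\delta^{-1/2}Z_B(\chi_{i,\frac12-\delta}),\ \delta^{-1/2}Z_B(\chi_{i,\frac12+\delta}),\ g_{ij}(B,t)\Big)\in\mathbb R^5.$$
Put $\mathbf e=(1,-1,1)$ and $\xi^*=100\,(1,-1,\mathbf e)$. Let $H_j$ be the $h$ bulk coordinates other than $j$ with the lowest levels, ties being broken by index. This set depends only on the type.

A type is *sound* if, for all its boxes $B$ and all $j$:

- **(S1)** $\|u_j(B)\|\le d$;
- **(S2)** some $i\in H_j$ has $\|\xi_{ij}(B,t)-\xi^*\|\le3$ for all $t\in W$.

By the first two entries of $\xi_{ij}$, (S2) provides a fair cut $(i,t)$ with $t\in W$. We call it a *helper cut* for $j$.

A type is *coarse* if its total level is at most a threshold fixed later. A cut is *legal* if it is fair or its box is coarse. A *defect* is a type that is neither coarse nor sound.

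To *force* coordinate $j$ in a box, make a legal cut in $j$ if one exists, and stop. Otherwise make a helper cut for $j$, and force $j$ in both children.

**Lemma B.** *On any branch that meets no defect, forcing $j$ makes at most $L+1$ helper cuts before it cuts $j$.*

*Proof.* Let $B^\pm$ be the children of a helper cut $(i,t)$, with normalisers $\sigma_\pm$. Put $t_-=t$ and $t_+=1-t$. Since $1\{y_i\le t\}=t+\chi_{i,t}$,
$$u_j(B^\pm)=\frac\sigma{\sigma_\pm}\big(t_\pm u_j(B)\mp g_{ij}(B,t)\big).$$
By (5), $\sigma/\sigma_\pm$ is close to $\sqrt2$. In particular it lies in $[1,2]$, and $t_\pm\sigma/\sigma_\pm\le3/4$.

Write $u_j=a\mathbf e+r$, starting with $a=0$ and $\|r\|\le d$. By (S2), each helper cut gives a new decomposition with
$$\|r'\|\le\tfrac34\|r\|+6,\qquad|a'|\ge100-\tfrac34|a|.$$
From the $L$-th cut on, $\|r\|\le25$. After the $L$-th or the $(L+1)$-th cut, $|a|>25$. The entries of $u_j$ then alternate in sign. A positive entry is thus followed by a negative one, and $j$ has a fair cut. ∎

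**Lemma C.** *Let $\tau_1,\dots,\tau_n$ be types such that, for each $a$, $\sigma_a\ge nd^2$ and $\sum_{b\ne a}\theta^{\mathrm{dist}(\tau_a,\tau_b)/2}\le d^{-3}$. The probability that none is sound is at most $\exp(-c\,n\,d^{1/6})$.*

*Proof.* We first attach to each type at most $d^2$ *scores* $\Phi$ satisfying
$$|D_x\Phi|\le\frac d\sigma1_{B^*}(x),\qquad\int(D_x\Phi)^2d\mu\le C\delta,\tag{7}$$
such that an unsound type has a score with $\Phi-\mathbb E\Phi\ge1/2$.

*Oscillation scores.* For $i\in H_j$, let $O_{ij}=\sup\|\xi_{ij}(B,t)-\xi_{ij}(B_0,\frac12)\|$, over boxes $B$ of the type and $t\in W$. This is a supremum as in (4), so $|D_xO_{ij}|\le E(x)/\sigma$ for any envelope $E$.

Let $G_1\subseteq B^*$ consist of the points within relative distance $C\rho$ of a face of $B_0$, or of one of its hyperplanes $y_i=\frac12\pm\delta$ and $y_j=s$. Let $G_2$ be the slab $y_i\in W$ of $B_0$. We may take
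$$E=2\delta^{-1/2}1_{G_1}+2\cdot1_{G_2}+\delta1_{B^*},$$
whose squared norm is at most $C(d\rho/\delta+\delta)\le C\delta$. This proves (7).

Varying each of the $2d$ endpoints over a relative range $a$, and $t$ over a range $b$, gives a bracket of squared norm at most $C(da/\delta+b)$. Therefore
$$N_{[\,]}(u)\le C\Big(1+\frac{C\delta}{u^2}\Big)\Big(1+\frac{Cd\rho}{\delta u^2}\Big)^{2d}.$$
By (4), $\mathbb EO_{ij}\le C(\sqrt\delta+d\sqrt{\rho/\delta}\,\log d)\le1/2$.

*Size scores.* Let $U_j=d^{-1}\sup_B\|u_j(B)\|$. The same argument, with envelope $d^{-1}1_{B^*}$, gives (7) and $\mathbb EU_j\le C/d\le1/2$.

*Pattern scores.* Fix a smooth $\varphi:\mathbb R^5\to[0,1]$ that equals 1 within distance 1 of $\xi^*$ and vanishes beyond distance 2. Let
$$V_j=\sum_{i\in H_j}\varphi\big(\xi_{ij}(B_0,\tfrac12)\big).$$
As $\sigma_0\to\infty$, each $\xi_{ij}(B_0,\frac12)$ converges in law, uniformly under (5), to a centred Gaussian vector. Its covariances are inner products in $L_2((0,1]^d)$. The last three entries have a fixed nonsingular covariance and are independent of the first two. The sum and the difference of the first two are independent, with variances $(1-2\delta)/\delta$ and $2(1-2\delta)$. Hence $\mathbb EV_j\ge c_3h\sqrt\delta$ for an absolute $c_3>0$. The score is $-V_j/(c_3h\sqrt\delta)$.

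Clearly $|D_xV_j|\le Ch\delta^{-1/2}\sigma^{-1}1_{B_0}(x)$. On $B_0$, Taylor's formula gives
$$D_xV_j=\frac1\sigma\sum_{i\in H_j}\psi_i(y)+O\Big(\frac h{\delta\sigma^2}\Big).$$
Here $\psi_i$ is a combination, with bounded random coefficients, of the five functions that define $\xi_{ij}$. So $|\psi_i|\le C\delta^{-1/2}$, and $\psi_i$ depends only on $(y_i,y_j)$ and has mean zero in $y_i$. The $\psi_i$ are therefore orthogonal for Lebesgue measure. By (5), $\int(D_xV_j)^2d\mu\le Ch/\delta$. Since $h\ge\delta^{-3}$, the score satisfies (7).

If all $O_{ij}\le1$, all $U_j\le1$ and all $V_j>0$, the type is sound. So the scores have the required property.

*Several types.* Choose one score $\Phi_a$ for each $\tau_a$, and let $\Phi=\sum_a\Phi_a$. If $B_a^*$ and $B_b^*$ meet, then $f$ is nearly constant on their union. Each side of their intersection is at most the shorter of the two corresponding sides. Thus
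$$\frac{\mu(B_a^*\cap B_b^*)}{\sigma_a\sigma_b}\le C\,\frac{|B_a^*\cap B_b^*|}{\sqrt{|B_a^*||B_b^*|}}\le C\,\theta^{\mathrm{dist}(\tau_a,\tau_b)/2}.$$
By (7), $\int(D_x\Phi)^2d\mu\le Cn\delta+Cn/d\le Cn\delta$ and $|D_x\Phi|\le1/d\le\delta$. Now (3) gives $\mathbb P(\Phi-\mathbb E\Phi\ge n/2)\le e^{-cn/\delta}$. A union bound over the at most $d^{2n}$ choices of scores completes the proof. ∎

**A hierarchy of obstacles** Let $\ell_0=\lceil\log^2d\rceil$, $\ell_{k+1}=\ell_k^7$ and $K_k=\ell_k^{99}$. A type $\tau$ is:

- *$0$-bad* if $\mathcal D_{2\ell_0}(\tau)$ contains a defect;
- *$(k+1)$-bad* if $\mathcal D_{2\ell_{k+1}}(\tau)$ contains $K_k$ types that are $k$-bad and at pairwise distance at least $10\ell_k$;
- *$k$-ready* if, for each $i<k$, $\mathcal D_{\ell_i^4}(\tau)$ contains no $i$-bad type.

**Lemma D.** *If $\tau$ is $k$-bad, then $\mathcal D_{3\ell_k}(\tau)$ contains a defect. If all types in $\mathcal D_{3\ell_k}(\tau)$ have $\sigma\ge d^2\ell_k^{17}$, then $\mathbb P(\tau\text{ is }k\text{-bad})\le\exp(-\ell_{k+1}^2)$.*

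*Proof.* A *$0$-witness* for $\tau$ is one type in $\mathcal D_{2\ell_0}(\tau)$. A *$(k+1)$-witness* is a union of $k$-witnesses for $K_k$ types in $\mathcal D_{2\ell_{k+1}}(\tau)$ at pairwise distance at least $10\ell_k$. These notions are deterministic, and a $k$-bad type has a $k$-witness made of defects.

By induction, a $k$-witness lies in $\mathcal D_{3\ell_k}(\tau)$, which proves the first claim. Within a witness, members of distinct $i$-witnesses inside one $(i+1)$-witness are at distance at least $7\ell_i$. So a $k$-witness has
$$N_k=K_0\cdots K_{k-1}=(\ell_k/\ell_0)^{99/6}\le\ell_k^{17}$$
members. It satisfies the hypotheses of Lemma C, because $\sum_iN_{i+1}\theta^{\ell_i}\le d^{-3}$.

Let $P_k$ be the largest number of $k$-witnesses for one type. By (6), $\log P_0\le2A\ell_0$ and $\log P_{k+1}\le K_k(2A\ell_{k+1}+\log P_k)$. For $i\ge1$ we have $N_i\ge\ell_{i-1}^{99}\ge\ell_{i+1}^2$. Hence
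$$\frac{\log P_k}{N_k}\le2A\ell_0+\sum_{i<k}\frac{2A\ell_{i+1}}{N_i}\le6A\ell_1=O(\log^{16}d).$$
By Lemma C and a union bound, $\tau$ is $k$-bad with probability at most $\exp(-d^{1/7}N_k)$. This is at most $\exp(-\ell_{k+1}^2)$, including for $k=0$. ∎

**Steering** Let $w_k=2\ell_k^{6/7}$, $\zeta_0=1/2$ and $\zeta_{k+1}=\zeta_k-(1+w_k)/\ell_k$. For large $d$, we have $\zeta_k\ge0.4$ and $w_k\le0.01\ell_k$ for all $k$. Let $\mathbf 1$ be the all-ones vector of $\mathbb R^{101}$.

**Lemma E.** *Let $B$ be $k$-ready and not $k$-bad, and let $\|v-\mathbf 1\|\le\zeta_k$. There is a tree of legal cuts rooted at $B$, called a $k$-move, whose leaves are all $k$-ready and have positions within $w_k$ of $p(B)+\ell_kv$.*

*Proof.* Let $k=0$. For $j=1,\dots,100$ in turn, force $j$ repeatedly on every branch until $p_j$ has risen by at least $\ell_0v_j$. By Lemma B, this raises $p_0$ by at most $100\cdot2\ell_0\cdot3(L+1)/M=\ell_0/4$. Then repeatedly force a bulk coordinate of lowest level, until $p_0$ has risen in total by at least $\ell_0v_0$. This is done at least once, since $v_0\ge1/2$. Each overshoot is at most 3. All types met lie in $\mathcal D_{2\ell_0}(B)$, so none is a defect.

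Now assume the lemma for $k$. If $\|v'-\mathbf 1\|\le\zeta_k-w_k/\ell_k$, we can *follow the ray* from $B$ in direction $v'$. This means iterating $k$-moves on every branch, aiming the $q$-th move at $p(B)+q\ell_kv'$. Each aim corrects the previous error, so the leaves stay within $w_k$ of their targets. The process can only be stopped by a $k$-bad box at the start of a move.

Write $\ell=\ell_k$, and let $B,v$ satisfy the hypotheses for $k+1$. Consider the $K_k$ vectors $\gamma$ with
$$\gamma_0=\gamma_1=0,\qquad\gamma_2,\dots,\gamma_{100}\in\{0,\ell^{-2},\dots,(\ell-1)\ell^{-2}\}.$$
For each, try to follow the ray in direction $v+\gamma$ for $\ell^6$ moves. Suppose that some attempt is never stopped and has only $(k+1)$-ready leaves. It is then the required move, since its error is at most $\ell^6+w_k\le w_{k+1}$.

Otherwise, every $\gamma$ yields a $k$-bad type in $\mathcal D_{2\ell^7}(B)$ whose position is within $2s/\ell^3$ of $p(B)+s(v+\gamma)$, for some $s\in[\ell^4/2,\ell^7]$. There are two cases:

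- The attempt stops after $q$ moves. Take $s=q\ell$. Then $s\ge\ell^4/2$ because $B$ is $(k+1)$-ready, and the error is at most $w_k\le\ell$.
- A final leaf is $k$-ready but not $(k+1)$-ready. Take $s=\ell^7$. The error is at most $w_k+\ell^4$.

Take two such points on different rays, with parameters $s\ge s'$, and let $r$ be their distance in the steering coordinates. Coordinate 1 gives $s-s'\le2r$. A coordinate where the two vectors $\gamma$ differ gives $s/\ell^2\le r+\frac32(s-s')\le4r$. The two $k$-bad types are therefore at distance at least
$$\frac s{4\ell^2}-\frac{4s}{\ell^3}\ge\frac{\ell^2}{16}\ge10\ell.$$
So $B$ is $(k+1)$-bad, a contradiction. ∎

By construction, every move is a concatenation of $0$-moves.

**Lemma F.** *Along any sequence of $0$-moves that starts with equal bulk levels, the bulk levels differ by at most 9.*

*Proof.* Let $b$ be the $(h+1)$-th lowest bulk level. It never decreases, and only bulk coordinates of level at most $b$ are cut. So all bulk levels are always at most $b+3$.

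Divide the sequence into periods of $3h$ moves. In one period, the sum of the bulk levels rises by at most $6hM\ell_0<d-100-h$. A rise of $b$ by 4 would require cutting at least $d-100-h$ coordinates, so $b$ rises by at most 3.

Suppose that a period starts with $b=b_0$ and all bulk levels at least $b_0-3$. Their total deficit below $b_0$ is at most $3h$. Each move cuts a lowest bulk coordinate, so the period ends with all bulk levels at least $b_0\ge b-3$. The supposition thus holds for every period, and during the period all bulk levels lie in $[b_0-3,b_0+6]$. ∎

**The descent** From now on, constants may depend on $d$ and on (H1). Let $n$ be a large integer, $\varepsilon=\theta^n$, $\eta=1/(2\Lambda-3/2)$ and $r_0=4\eta n$. Then
$$(\Lambda-\tfrac12)r_0=(2+\eta)n,\qquad(\Lambda-1)r_0=(2-\eta)n.$$
We choose real target levels $n_i^*$, with sum $S$ and position $p^*$.

- For the first claim of the theorem, take all $n_i^*=n$. Then $S=dn$, and all coordinates are called *relevant*.
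- For the second, take $n_1^*=n$, $n_j^*=r_0$ for the other steering coordinates, and $n_i^*=r_0M/(d-100)$ in the bulk. Then $S=(3-\eta)n$, and only coordinate 1 is relevant.

Assume $m\theta^S\ge C_1$, with $C_1$ large. We construct a tree with at most $C\theta^{-S}$ leaves and expected error at most $C\varepsilon$. Both claims follow by taking the largest $n$ with $\theta^{-S}\le c\min\{m,J\}$. When that $n$ is bounded, they follow from $\mathrm{err}\le2$.

*Start.* Declare a type coarse if its total level is at most $S-(2+\eta)n=S-\Lambda r_0+r_0/2$. Put $z_i=n_i^*-r_0$ for steering coordinates and $z_i=n_i^*-r_0M/(d-100)$ in the bulk. Begin the tree with the regular grid having $\lceil\theta^{-z_i}\rceil$ parts on axis $i$. Its boxes have levels within 1 of the $z_i$, equal bulk levels, and positions within $d$ of $p^*-r_0\mathbf 1$.

Let $k^*$ be the largest $k$ with $\ell_k\le r_0/(20\Lambda)$. For a grid box $B$, all types in $\mathcal D_{3\ell_{k^*}}(B)$ have total level at most $S-\Lambda r_0+d+3r_0/20$, so they are coarse. By the first claim of Lemma D, $B$ is $k^*$-ready.

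*Phases.* Run phases $k=k^*,\dots,0$. In phase $k$, from each current box, follow with $k$-moves the ray ending at $p^*-10\ell_k\mathbf 1$. Use $\lfloor r_0/\ell_k\rfloor-10$ moves if $k=k^*$, and $10(\ell_{k+1}/\ell_k-1)$ moves otherwise. In both cases the direction is within $0.01$ of $\mathbf 1$. A box that is $k$-bad at the start of a move is *abandoned*: it becomes a leaf of the final tree. The other branches continue, since $(k+1)$-ready boxes are $k$-ready.

At the start or end of a move in phase $k$, the position lies coordinatewise between $p^*-C\ell_{k+1}\mathbf 1$ and $p^*-9\ell_k\mathbf 1$. With Lemma F, this gives
$$p\le p^*-9\ell_k\mathbf 1,\qquad|n_i-n_i^*|\le C\ell_{k+1}\quad\text{for all }i.\tag{8}$$
Every leaf therefore has total level at most $S$, and volume at least $\theta^{S+d}$. This bounds the number of leaves.

*Bias.* Let $\mathcal F_k$ be the deterministic set of types that descend from grid boxes and satisfy (8). For $\tau\in\mathcal F_k$, every type in $\mathcal D_{3\ell_k}(\tau)$ has total level at most $S-\ell_k$, so $\sigma^2\ge c\,C_1\theta^{-\ell_k}$. Its relevant sides have length at most $\sqrt\varepsilon$. For large $C_1$ and $n$, this verifies (5) for all the types we use, and the hypothesis of Lemma D.

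Fix $x\in\mathcal X$. At most $C\ell_{k+1}^d$ types in $\mathcal F_k$ have a box containing $x$: in each coordinate there are $O(\ell_{k+1})$ levels and $O(\rho^{-2})$ pairs of rounded endpoints per level. By Lemma D, $x$ lies in a box abandoned in phase $k$ with probability at most $C\ell_{k+1}^d\exp(-\ell_{k+1}^2)$. By (8), the longest relevant side of the leaf containing $x$ has expectation at most
$$C\varepsilon+\sum_{k\ge0}C\ell_{k+1}^d\,e^{-\ell_{k+1}^2}\,\theta^{-C\ell_{k+1}}\,\varepsilon\le C\varepsilon.$$
Since $f$ is Lipschitz, $\mathbb E\,\mathrm{bias}\le C\varepsilon$.

*Noise.* On each branch, all cuts from the first non-coarse box onwards are fair. So each leaf $\mathcal C$ has an ancestor $B$, possibly itself, with
$$\frac{Z(\mathcal C)}{|\mathcal C|}=\frac{Z(B)}{|B|},\qquad|B|\ge\omega:=\theta^{S-(2+\eta)n+d+3}.$$
Here $m\omega\ge c\varepsilon^{-2-\eta}$ and $\omega\ge c\varepsilon^d$.

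Take a grid of mesh about $\varepsilon^{d+1}$. By Bernstein's inequality, a grid box $B'$ of volume at least $\omega/2$ has $|Z(B')|>\varepsilon m|B'|$ with probability at most $2\exp(-c\varepsilon^{-\eta})$. There are at most $\varepsilon^{-C}$ grid boxes, so with probability at least $1-\varepsilon$ this happens for none. Any box $B$ of volume at least $\omega$ lies between two grid boxes whose volumes differ by at most $C\varepsilon|B|$. On the same event it therefore has $|Z(B)|\le C\varepsilon m|B|$, and so $\sum_{\mathcal C}|Z(\mathcal C)|/m\le C\varepsilon$.

Off this event we use $\mathrm{err}\le2$. Returning from $\Pi/m$ to $\mathrm R$ costs $m^{-1/2}\le\varepsilon$ in expectation. By (1), $\mathbb E\,\mathrm{err}\le C\varepsilon$. ∎

### I.4 Proof of Theorem 3

By induction on boxes, Algorithm 1 minimises $\|g_{\mathcal T}-\bar f\|_1$ over trees with at most $J$ splits and thresholds on the grid. There are $m^{O(d)}$ boxes, budgets and cuts. By the triangle inequality, the output has error at most $\mathrm{err}(\mathcal T')+2\|\bar f-f\|_1$ for every such tree $\mathcal T'$.

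Averaging is a contraction and $f$ is Lipschitz, so $\|\bar f-f\|_1\le\|\hat f-f\|_1+Cm^{-3}$. On the event of Lemma A, (1) shows that every tree $\mathcal T$ with at most $J$ splits has a rounding $\mathcal T'$ with $\mathrm{err}(\mathcal T')\le3\,\mathrm{err}(\mathcal T)+C/m^2$. The complementary event contributes at most $C/m$ to the expected error. ∎
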